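# How Fast Does a Distilled Cache Settle?

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable-size cache Perceptron of Crammer, Kandola and Singer discards a stored example once the other stored examples classify it with margin above a tolerance $\beta$. We ask how quickly this process settles on i.i.d. data of radius $R$ and margin $\gamma\le R/2$. With $k=\lfloor (R^2+\beta)/\gamma^2\rfloor$, we show that the worst-case rate of insertions over $T$ rounds lies between $T^{-8/2^k}$ and $T^{-1/2^k}$, up to factors depending only on $k$. For $\beta=0$ the insertions are mistakes, and the sample complexity is $(1/\epsilon)^{\Theta(2^k)}$. Discarding correctly classified examples thus makes the Perceptron's sample complexity doubly exponential in $R^2/\gamma^2$. The upper bound follows from a general result: an online procedure that stores $k$ samples and never decreases a fixed objective improves it $O_k(T^{1-1/2^k})$ times in expectation. This exponent is optimal for every $k$.

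## 1 Introduction and Motivation

A kernel Perceptron has to store every example on which it updates. Crammer, Kandola and Singer [2] proposed to *distill* this cache after each update, by deleting examples that the rest of the cache already classifies well. They proved that on separable data the cache holds at most $(R^2+2\beta)/\gamma^2$ examples. In experiments with a related update rule, one pass gave classifiers close to the SVM in size and accuracy. They also noticed that the variable-size cache performed many more insertions than a fixed-size one.

Without deletions, the cache size equals the number of updates, so Novikoff's argument [8] bounds both. With deletions, a small cache may be rewritten again and again. This leads to our question. *When the examples are drawn independently from a separable distribution, does the rewriting die out, and at what rate?*

Later guarantees for learning on a budget were obtained by changing the deletion rule. The Forgetron [3] shrinks the weights and removes the oldest example, the Randomized Budget Perceptron [1] removes a random one, and Ahpatron [7] removes half of the cache and projects. Closest to distillation is the Margin Perceptron with Unlearning [9], which converges in finitely many updates but leaves a gap between the thresholds for learning and unlearning. We know of no earlier analysis of the insertion rate or the learning curve of the original rule, which uses a single threshold.

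We prove that the rewriting always dies out at a polynomial rate, in any dimension and for any tolerance. The exponent, however, is exponentially small in the cache size, and we determine it within a factor of 8. For a fixed small $\beta>0$ we also show that the worst-case number of mistakes is $\Theta(R^4/(\beta\gamma^2))$.

The proofs treat distillation as hill climbing on stored samples. With one stored sample this is the online selection of an increasing subsequence, where Samuels and Steele [10] showed that the optimal expected length is asymptotic to $\sqrt{2T}$. Our general theorem gives the order of growth for any number of stored samples. The lower bound uses a counter built from pairwise interactions. Such counters are known to produce exponentially long ascents in local search [6, 4]. Ours has digits whose ranges are successively squared, and we embed it in a separable data set using only three cached examples beyond its digits.

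Sec. 2 describes the algorithm and its potential function. Sec. 3 proves the upper bounds, and Sec. 4 constructs data on which they are nearly attained. Sec. 5 discusses the scope of the results.

## 2 Problem Setting and Algorithms

We identify an example $(\mathbf x,y)$, where $y\in\{-1,+1\}$, with the vector $\mathbf z=y\mathbf x$. The vectors may lie in the feature space of a kernel. A sequence or distribution is *$(R,\gamma)$-separable* if there is a unit vector $\mathbf u$ such that all its examples satisfy $\|\mathbf z\|\le R$ and $\mathbf u\cdot\mathbf z\ge\gamma>0$.

---

**Input:** Tolerance $\beta\ge0$.
**Initialize:** $C=\emptyset$, $\mathbf w=0$.
**Loop:** For $t=1,2,\dots,T$, receive $\mathbf z_t$. If $\mathbf w\cdot\mathbf z_t\le\beta$:

1. Insert: $C\leftarrow C\cup\{t\}$ and $\mathbf w\leftarrow\mathbf w+\mathbf z_t$.
2. Distill: while some $i\in C$ has $\mathbf z_i\cdot(\mathbf w-\mathbf z_i)>\beta$, choose one, and set $C\leftarrow C\setminus\{i\}$ and $\mathbf w\leftarrow\mathbf w-\mathbf z_i$.

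---

Figure 1: The distilled Perceptron of [2].

The algorithm is given in Fig. 1. We call $\mathbf w\cdot\mathbf z$ the *margin* of $\mathbf z$, and $\mathbf z_i\cdot(\mathbf w-\mathbf z_i)$ the *leave-one-out margin* of a cached example. A *mistake* is a round with margin at most $0$. The choice in step 2 may be made by any fixed measurable rule that depends only on the ordered list of cached vectors. We write $C_t$ and $\mathbf w_t$ for the state after round $t$, and $N_T$ for the number of insertions in $T$ rounds.

The pseudocode in [2] also deletes when the leave-one-out margin equals $\beta$. With that convention a repeated example of squared norm $\beta$ is inserted forever, and for $\beta=0$ the algorithm never leaves $\mathbf w=0$. We therefore keep the example in a tie. Under the other convention, Theorem 2(a) still bounds the rounds with margin strictly below $\beta$, since each raises the potential defined below. Our lower bounds for $\beta>0$ use no ties and hold under both conventions.

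Define

$$k=\left\lfloor\frac{R^2+\beta}{\gamma^2}\right\rfloor,\qquad \Phi(C)=\beta|C|-\sum_{i,j\in C,\ i<j}\mathbf z_i\cdot\mathbf z_j .$$

The potential $\Phi$ is the negative of a Hopfield energy [5], and its use here is an instance of the dual ascent view of online learning [11]. The first part of the next lemma slightly sharpens the cache bound of [2].

**Lemma 1** *On an $(R,\gamma)$-separable sequence, $|C_t|\le k$ and $\Phi(C_t)\le(R^2+2\beta)^2/(8\gamma^2)$ for all $t$. The potential never decreases. It increases strictly at every deletion, and by at least $\beta$ at every mistake.*

**Proof:** Let $S=|C_t|$. At the end of a round all leave-one-out margins are at most $\beta$, so

$$\gamma^2S^2\le\|\mathbf w_t\|^2=\sum_{i\in C_t}\mathbf z_i\cdot\mathbf w_t\le S(R^2+\beta).$$

Hence $S\le k$. Next,

$$\Phi(C_t)=\beta S+\tfrac12\sum_{i\in C_t}\|\mathbf z_i\|^2-\tfrac12\|\mathbf w_t\|^2\le\tfrac12(R^2+2\beta)S-\tfrac12\gamma^2S^2,$$

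and maximizing over $S$ gives the second bound. Finally, inserting $\mathbf z$ changes $\Phi$ by $\beta-\mathbf w\cdot\mathbf z$, and deleting $\mathbf z_i$ changes it by $\mathbf z_i\cdot(\mathbf w-\mathbf z_i)-\beta$. ∎

## 3 Analysis

The gains in potential can be arbitrarily small, so Lemma 1 alone does not bound the number of insertions. The theorem below ignores the size of the gains. It says that a procedure with room for only $k$ random samples cannot keep finding improvements, whatever its objective.

For this theorem $k\ge1$ is any integer, $P$ is a distribution on any measurable space, and $\Phi$ is any measurable real function of sequences of at most $k$ points. A *$k$-sample climber* starts with at most $k$ points, indexed by a set $C_0$ of nonpositive integers. On round $t$ it receives $\mathbf z_t$ and, using only what it has seen, chooses $C_t\subseteq C_{t-1}\cup\{t\}$ with $|C_t|\le k$ and $\Phi(C_t)\ge\Phi(C_{t-1})$. Here $\Phi$ is applied to the points in the order of their indices.

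**Theorem 1** *Suppose that the conditional distribution of $\mathbf z_t$ given the past is at most $\lambda_tP$, for constants $\lambda_t\ge1$, and let $\Lambda=\sum_{t=1}^T\lambda_t$. For every $k$-sample climber, the number $U$ of rounds $t\le T$ with $\Phi(C_t)>\Phi(C_{t-1})$ satisfies*

$$\mathbb E\,U\le 7k^22^k\,\Lambda^{1-2^{-k}} .$$

For i.i.d. samples, $\Lambda=T$.

**Proof:** We measure progress on several scales, one for each subset of the stored points. Let $v_t=\Phi(C_t)$ and $I_t=(v_{t-1},v_t]$. These intervals are disjoint. For an index set $D$, let $I(D)$ be the union of the intervals $I_t$ with $1\le t\le T$ and $D\subseteq C_t$.

Fix $s\in\{0,\dots,k\}$. For $|D|\le s$, let $\mu_D$ be the distribution of $\Phi$ on the points of $D$, held fixed, followed by $s-|D|$ fresh independent samples from $P$. For $0\le d\le s$ put

$$A_d=\mathbb E\sum_{|D|=d}\mu_D(I(D))=\mathbb E\sum_{t=1}^T\ \sum_{D\subseteq C_t,\ |D|=d}\mu_D(I_t). \tag{1}$$

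Clearly $A_0\le1$. If $|C_t|=s$, then $\mu_{C_t}$ is the point mass at $v_t$. Hence $A_s$ is at least the expected number of improving rounds with $|C_t|=s$. We claim that for $d\ge1$ and every $\delta>0$,

$$A_d\le 2^k+2^k\Lambda\delta+\frac{k}{\delta}A_{d-1}. \tag{2}$$

The sets $D\subseteq C_0$ contribute at most $2^k$ to $A_d$. Any other set with $I(D)\ne\emptyset$ has a largest index $t\ge1$, and $D'=D\setminus\{t\}$ is contained in $C_{t-1}$. A discarded index never returns, so $I(D)$ is an interval of the form $(v_{t-1},b]$. Define

$$J(t,D')=\{x>v_{t-1}:\ \mu_{D'}((v_{t-1},x])\le\delta\}.$$

This set is determined before round $t$, and its $\mu_{D'}$-measure is at most $\delta$. Either $I(D)\subseteq J(t,D')$ or $\mu_{D'}(I(D))>\delta$. In both cases,

$$\mu_D(I(D))\le\mu_{D'\cup\{t\}}(J(t,D'))+\frac1\delta\,\mu_{D'}(I(D)). \tag{3}$$

Consider the first term. Averaging $\mu_{D'\cup\{t\}}$ over $\mathbf z_t\sim P$ gives $\mu_{D'}$, so this term has conditional expectation at most $\lambda_t\delta$. We sum it over all $t$ and all $D'\subseteq C_{t-1}$ of size $d-1$, whether or not $D'\cup\{t\}$ is retained. The expected total is at most $2^k\Lambda\delta$.

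For the second term, split $I(D)$ into its intervals $I_\tau$. Each $D'\subseteq C_\tau$ arises from at most $k$ sets $D\subseteq C_\tau$. By Equ. (1), the expected total is at most $kA_{d-1}/\delta$. This proves Equ. (2).

We now show by induction that $A_d\le6k2^k\Lambda^{1-2^{-d}}$. This holds for $d=0$. For the inductive step, take $\delta=2k\Lambda^{-2^{-d}}$ in Equ. (2) to get

$$A_d\le2^k+(2k2^k+3k2^k)\Lambda^{1-2^{-d}}\le6k2^k\Lambda^{1-2^{-d}}.$$

Summing the bounds on $A_s$ over $s$ gives $\mathbb E\,U\le1+6k^22^k\Lambda^{1-2^{-k}}$. ∎

We return to the distilled Perceptron. The next theorem bounds its insertions, and also the test error of the classifier it holds at the end of a single pass. Let $c_k=15k^32^k$.

**Theorem 2** *Let the examples be drawn independently from an $(R,\gamma)$-separable distribution $P$.*

*(a) The expected number of insertions in any $\ell$ consecutive rounds is at most $c_k\ell^{1-2^{-k}}$.*

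*(b) For a fresh example $\mathbf z\sim P$ and every $T\ge1$, $\ \Pr[\mathbf w_T\cdot\mathbf z\le\beta]\le8c_kT^{-2^{-k-1}}$.*

*If instead a fixed $(R,\gamma)$-separable set of $T$ examples is presented in uniformly random order, then $\mathbb E\,N_T\le c_k(T(1+\ln T))^{1-2^{-k}}$.*

**Proof:** By Lemma 1 the algorithm is a $k$-sample climber, and every round with a deletion is improving. An insertion with no deletion enlarges the cache, so at most $k$ such insertions occur in succession. A window with $U$ improving rounds therefore has at most $(k+1)U+k$ insertions. Theorem 1 now gives (a). For a random order, apply it with $P$ the empirical distribution and $\lambda_t=T/(T-t+1)$.

For (b) we show that insertions cannot concentrate on one particular round. Write $\alpha=2^{-k}$. It suffices to prove that round $T$ has an insertion with probability at most $8c_kT^{-\alpha/2}$, and then to apply this to round $T+1$. We may assume $T\ge4$.

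Let $t_i$ be the round of the $i$th insertion. Condition on the lists of cached vectors produced by the successive insertions. Let $e_j$ be the probability that a fresh example is inserted in the state preceding the $j$th insertion. Conditionally, the waiting times are independent geometric variables with parameters $e_j$. Thus, if an $i$th insertion occurs, the conditional probability that $t_i-i=r$ is

$$f(r)=e_1\cdots e_i\sum_{r_1+\dots+r_i=r}\ \prod_j(1-e_j)^{r_j}=e_1\cdots e_i\,\frac{\mathbb E\,Y^r}{r!}.$$

Here $Y=\sum_{j\le i}(1-e_j)E_j$, with $E_j$ independent exponential variables of mean one.

Let $h=\lfloor\sqrt T/2\rfloor$. For $r\ge T/2$ and $1\le s\le h$ we have

$$\frac{(r-s)!\,(r+s)!}{(r!)^2}=\prod_{j=1}^s\Big(1+\frac{s}{r-s+j}\Big)\le\exp\frac{s^2}{r-s}\le e .$$

The Cauchy–Schwarz inequality $(\mathbb E\,Y^r)^2\le\mathbb E\,Y^{r-s}\,\mathbb E\,Y^{r+s}$ then gives

$$f(r)\le\sqrt{e\,f(r-s)f(r+s)}\le f(r-s)+f(r+s).$$

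Take $r=T-i$, average over $s$, and remove the conditioning. For $i\le T/2$ we obtain $\Pr[t_i=T]\le\Pr[|t_i-T|\le h]/h$. By (a), these probabilities sum to at most

$$c_k(2h+1)^{1-\alpha}/h\le6c_kT^{-\alpha/2}.$$

The indices $i>T/2$ contribute at most $\Pr[N_T>T/2]\le2c_kT^{-\alpha}$. Adding the two bounds proves (b). ∎

## 4 Hard Distributions

Theorem 1 uses none of the geometry of the Perceptron, so one might expect the true rate to be much faster. In this section we show that the geometry is worth at most three stored samples.

**Theorem 3** *Let $\beta\ge0$ and $\gamma\le R/2$. Put $\theta=1/2$ if $\beta\le R^2/2$, and $\theta=e^{-k}$ otherwise. For every $T\ge1$ there is an $(R,\gamma)$-separable distribution on which the algorithm, started from the empty cache and making any choices in step 2, has*

$$\mathbb E\,N_T\ge\frac{\theta}{48k^5}\,T^{1-8\cdot2^{-k}}.$$

*There is a constant $b_k>0$, depending only on $k$, such that the same bound holds for the expected number of mistakes whenever $\beta\le b_kR^2T^{-3/2}$.*

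We first describe a counter that keeps moving under random input. We then express its moves through pairwise weights, and finally turn the weights into inner products.

**The counter.** Fix integers $n\ge1$ and $m\ge2$, and let $m_j=m^{2^{j-1}}$. Note that $m_1\cdots m_{j-1}=m_j/m$. A *configuration* is a vector $p=(p_1,\dots,p_n)$ of nonnegative integers such that, with $p_{n+1}=0$,

$$r_j:=p_j-m_jp_{j+1}\in\{0,\dots,m_j\}\qquad(1\le j\le n).$$

We think of $p_j$ as the number of steps taken by the $j$th wheel. Wheel $j$ *can advance* if increasing $p_j$ by one gives a configuration. Equivalently, $r_j<m_j$, and either $j=1$ or $r_{j-1}=m_{j-1}$.

A large wheel may wait a long time for the sample that advances it. The next lemma shows that it needs to advance rarely enough to compensate.

**Lemma 2** *Consider a process that starts at $p=0$ and on each round either stays put or advances one wheel that can advance. Suppose that whenever wheel $j$ can advance, it does so with conditional probability at least $\kappa/m_j$, where $0<\kappa\le1$. After $T\le m^{2^n}$ rounds,*

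$$\mathbb E\,p_1\ge\frac{\kappa T}{(n+1)m}.$$

**Proof:** Let $\tau_j$ count the rounds at whose start wheel $j$ can advance. Then $\mathbb E\,p_j\ge\kappa\,\mathbb E\,\tau_j/m_j$. Also $p_1\ge m_1\cdots m_{j-1}p_j=m_jp_j/m$. Hence $\mathbb E\,\tau_j\le m\,\mathbb E\,p_1/\kappa$.

The first wheel with $r_j<m_j$ can always advance. If there is no such wheel, then $p_1\ge m_1\cdots m_n\ge T/m$. So $T\le\sum_j\tau_j+mp_1$ on every run, and taking expectations proves the lemma. ∎

The counter has a compact description. The *symbols* of wheel $j\le n$ are the pairs $(j,i)$, with $i$ taken modulo $3m_j$. There is also an *anchor* $(n+1,0)$, which is the only symbol of wheel $n+1$. The *offset* of two symbols $(j,i)$ and $(j+1,i')$ is $(i-m_ji')\bmod3m_j$. It is well defined because it depends on $i'$ only modulo 3. Let

$$S(p)=\{(j,p_j):1\le j\le n+1\}.$$

The offsets within $S(p)$ are exactly the numbers $r_j$, so $S(p)$ determines $p$.

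This already shows that *the exponent in Theorem 1 is optimal for every $k$*. Take $n=k$, $T\ge2$ and $m=\lceil T^{2^{-k}}\rceil$. Let $P$ choose a wheel $j\le k$ and then one of its symbols, both uniformly. A climber stores $S(p)$ without the anchor, starts at $p=0$, and advances whenever a suitable symbol arrives. Its objective is $\sum_jp_j$. Lemma 2 with $\kappa=1/(3k)$ gives $\mathbb E\,U\ge T^{1-2^{-k}}/(6k(k+1))$.

**The weights.** Let $L_1=1$, $L_{j+1}=(2m_j+2)L_j$ and $M=2L_{n+1}$. Define a symmetric integer function $W$ on pairs of symbols as follows.

- Symbols on wheels $j$ and $j+1$ with offset $r$ have weight $(2r+1)L_j$ if $r\le m_j$, and weight $-M$ otherwise.
- For $j\le n$, the symbols $(j,i)$ and $(j,i+1)$ have weight $-(2(i\bmod m_j)+2)L_j$.
- All other pairs on one wheel have weight $-M$. This includes a symbol paired with itself.
- All remaining pairs have weight $0$.

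Thus $|W|\le M$. The *support* of a symbol $a$ from a set $S$ is $\sigma(a,S)=\sum_{b\in S}W(a,b)$.

**Lemma 3** *Let $p$ be a configuration and $S=S(p)$.*

*(i) Weights between distinct members of $S$ are nonnegative, and each member has positive support from the others.*

*(ii) If wheel $j$ can advance and $a=(j,p_j+1)$, then $\sigma(a,S)\ge1$. In $S\cup\{a\}$, the symbol $(j,p_j)$ has negative support from the others, and every other symbol has positive support from the others.*

*(iii) Every symbol $a$ not of the form in (ii) has $\sigma(a,S)<0$.*

**Proof:** Part (i) holds because every offset within $S$ satisfies $r_j\le m_j$.

For a symbol $a$ on wheel $j$, the sum $\sigma(a,S)$ has at most three nonzero terms. The *upper* term comes from wheel $j+1$ and is less than $L_{j+1}$. The term from wheel $j$ is negative. The *lower* term comes from wheel $j-1$ and either equals $-M$ or lies in $[0,L_j)$. We take the lower term to be $0$ for $j=1$, and the anchor has no upper term. If any term equals $-M$, the sum is negative. So only $a=(j,p_j\pm1)$ with $j\le n$ remain to be checked.

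Let $a=(j,p_j-1)$. If $r_j=0$, the upper term is $-M$. Otherwise $(p_j-1)\bmod m_j=r_j-1$, and

$$\sigma(a,S)<(2r_j-1)L_j-2r_jL_j+L_j=0.$$

Let $a=(j,p_j+1)$. Its upper offset is $r_j+1$. For $j>1$ its lower offset is $(r_{j-1}-m_{j-1})\bmod3m_{j-1}$. Both terms therefore differ from $-M$ exactly when wheel $j$ can advance. This proves (iii).

If wheel $j$ can advance, then $p_j\bmod m_j=r_j$, and

$$\sigma(a,S)\ge(2r_j+3)L_j-(2r_j+2)L_j\ge1.$$

In $S\cup\{a\}$, the support of $(j,p_j)$ from the others is less than

$$(2r_j+1)L_j-(2r_j+2)L_j+L_j=0.$$

Every other member of $S$ has a nonnegative weight with $a$, so by (i) its support stays positive. ∎

It remains to make the algorithm insert on positive support and delete on negative support. We arrange that the relevant margins would all equal $\beta$, and then let a small multiple of $W$ decide each comparison.

**Proof of Theorem 3:** Rescale so that $R=1$. Then $k\ge4$. Take $n=k-3$, so that $2^{-n}=8\cdot2^{-k}$. If $T<2k^2$, the claimed bound is less than one, and the first round is always a mistake. So assume $T\ge2k^2$, and let $m=\lceil T^{2^{-n}}\rceil$.

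*The examples.* There is one example $\mathbf z_{a,s}$ for each symbol $a$ and each *slot* $s\in\{1,\dots,k-1\}$. Let $Q\ge k$ be their number, and put

$$g=\frac{\beta}{k-2},\qquad\eta=\frac{\gamma^2}{MQ}.$$

Since $k-2>(1+\beta)/\gamma^2-3>\beta/\gamma^2$, we have $0\le g\le\gamma^2\le1/4$. We want unit vectors whose inner products, for distinct examples, are

$$\mathbf z_{a,s}\cdot\mathbf z_{a',s'}=\begin{cases}1-\gamma^2&s=s',\\ g-\eta W(a,a')&s\ne s'.\end{cases} \tag{4}$$

As $0\le g\le1-\gamma^2$, there are vectors $\mathbf v_1,\dots,\mathbf v_{k-1}$ with squared norms $1-\gamma^2$ and pairwise inner products $g$. Subtract $\mathbf v_s\cdot\mathbf v_{s'}$ from the desired Gram matrix. The remainder has diagonal entries $\gamma^2$, and its other entries have absolute value at most $\gamma^2/Q$. It is diagonally dominant, so it is the Gram matrix of some vectors $\mathbf h_{a,s}$. Set $\mathbf z_{a,s}=(\mathbf v_s,\mathbf h_{a,s})$.

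Let $\mathbf u$ be the unit vector in the direction of $(\sum_s\mathbf v_s,\,0)$. Since $1+\beta\ge k\gamma^2$, every example satisfies

$$\mathbf u\cdot\mathbf z_{a,s}=\sqrt{\frac{1-\gamma^2+\beta}{k-1}}\ge\gamma .$$

*The dynamics.* Say that the cache *represents* $p$ if it holds exactly one example for each of the $k-2$ symbols of $S(p)$, all in different slots. One slot is then free. By Equ. (4), a new example in an occupied slot has margin at least

$$1-\gamma^2+(k-3)(g-\eta M)\ge\beta+1-3\gamma^2>\beta,$$

so it is ignored. An example with symbol $a$ in the free slot has margin exactly $\beta-\eta\,\sigma(a,S(p))$. By Lemma 3, it is inserted if and only if $a=(j,p_j+1)$ for a wheel $j$ that can advance. Its margin is then at most $\beta-\eta$.

After such an insertion, each leave-one-out margin is $\beta$ minus $\eta$ times the support from the other cached symbols. By Lemma 3(ii), only the example with symbol $(j,p_j)$ qualifies for deletion. Once it is gone, Lemma 3(i) shows that all leave-one-out margins are below $\beta-g$, and distillation stops. The cache now represents the configuration with wheel $j$ advanced.

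*The distribution.* Fix $k-2$ examples that represent $p=0$, and call them *starters*. With probability $1-1/(4k^2)$, draw a uniformly random starter. Otherwise draw a wheel $j\le n$, one of its symbols, and a slot, each uniformly.

We claim that with probability at least $\theta$ the cache represents $0$ after $k^2$ rounds. Suppose the cache consists of some, but not all, of the starters, without repetitions. By Lemma 3(i), a missing starter has margin at most $(k-3)g\le\beta$ and is inserted. The resulting leave-one-out margins obey the same bound, so nothing is deleted. Once all starters are present, further starters lie in occupied slots and are ignored.

With probability at least $3/4$, all of the first $k^2$ draws are of the first kind. Given this, the first $k-2$ are distinct with probability $(k-2)!/(k-2)^{k-2}\ge e^{2-k}$. This proves the claim with $\theta=e^{-k}$. If $\beta\le1/2$, a repeated starter is ignored even in an incomplete cache, as its margin is at least $1-\gamma^2>\beta$. It then suffices that every starter appears, which has conditional probability at least $1-ke^{-k}\ge2/3$. This proves the claim with $\theta=1/2$.

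*Counting.* On this event the remaining $T-k^2\ge T/2$ rounds run the counter. Each example on wheel $j$ has probability at least $1/(12k^4m_j)$. Lemma 2, together with $m\le2T^{2^{-n}}$, gives

$$\mathbb E\,N_T\ge\theta\cdot\frac{T/2}{12k^4\cdot k\cdot m}\ge\frac{\theta}{48k^5}\,T^{1-2^{-n}}.$$

All the insertions counted are mistakes if $\beta\le\eta$. Finally,

$$M\le2\cdot3^nm^{2^n},\qquad Q\le7k\,m^{2^{n-1}},\qquad m^{2^n}\le2^{2^n}T,\qquad\gamma^2>\frac1{k+1}.$$

Hence $\eta\ge b_kT^{-3/2}$ for some $b_k>0$ depending only on $k$. ∎

We can now read off the sample complexity at the classical tolerance $\beta=0$. Let $T(\epsilon)$ be the least integer such that $\Pr[\mathbf w_T\cdot\mathbf z\le0]\le\epsilon$ for all $T\ge T(\epsilon)$ and all $(R,\gamma)$-separable distributions.

**Corollary 1** *Let $\beta=0$, $\gamma\le R/2$ and $0<\epsilon\le1/(192k^5)$. Then*

$$\frac\epsilon2\left(\frac1{192k^5\epsilon}\right)^{2^{k-3}}\le T(\epsilon)\le\left\lceil\left(\frac{8c_k}{\epsilon}\right)^{2^{k+1}}\right\rceil .$$

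**Proof:** The upper bound is Theorem 2(b). For the lower bound take $T=\lfloor(192k^5\epsilon)^{-2^{k-3}}\rfloor\ge1$. On the distribution of Theorem 3,

$$2\epsilon T\le\mathbb E\,N_T\le T(\epsilon)+\epsilon T.$$

Hence $T(\epsilon)\ge\epsilon T$. ∎

In particular, guaranteeing error $1/(384k^5)$ takes at least $2^{2^{k-3}}/(768k^5)$ examples. On the same data, the Perceptron without distillation makes at most $k$ mistakes in total and stores at most $k$ examples [8].

When $\beta>0$ is held fixed, the slow rate concerns insertions only, because Lemma 1 limits how many of them can be mistakes. Our last result shows that this limit has the right order on arbitrary sequences. Distillation multiplies Novikoff's bound by $\Theta(R^2/\beta)$.

**Theorem 4** *For $\beta>0$, the algorithm makes at most $(R^2+2\beta)^2/(8\beta\gamma^2)$ mistakes on any $(R,\gamma)$-separable sequence. If $\beta\le R^2/8$ and $\gamma^2\le R^2/24$, some such sequence forces at least $\lfloor R^2/(24\gamma^2)\rfloor\cdot R^2/(8\beta)$ mistakes.*

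**Proof:** The upper bound follows from Lemma 1 and $\Phi(\emptyset)=0$. For the lower bound, rescale so that $R^2=2$. For $0\le i\le\lfloor1/(4\beta)\rfloor$ let

$$h_i=2\beta i\in[0,\tfrac12],\qquad a_i=\tfrac12(h_i-h_i^2+\beta)+\beta^2\in[0,\tfrac5{16}].$$

Put $\mathbf o=(1,0,0)$. Put $\mathbf z_i=(-h_i,1,a_i)$ for even $i$, and $\mathbf z_i=(-h_i,a_i,1)$ for odd $i$. These vectors have squared norm at most $2$ and coordinate sum at least $1/2$. Moreover,

$$\mathbf o\cdot\mathbf z_i=-h_i,\qquad\mathbf z_i\cdot\mathbf z_{i+1}=h_ih_{i+1}+a_i+a_{i+1}=h_{i+1}.$$

Present $\mathbf o,\mathbf z_0,\mathbf z_1,\dots$ in order. The first two are inserted and kept. When the cache is $\{\mathbf o,\mathbf z_i\}$, the example $\mathbf z_{i+1}$ has margin $0$. After its insertion, $\mathbf z_i$ has leave-one-out margin $2\beta$ and is deleted. The other two leave-one-out margins are nonpositive before and after this deletion. Every round is thus a mistake, and there are at least $1/(4\beta)=R^2/(8\beta)$ rounds.

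Repeat this in $r=\lfloor1/(12\gamma^2)\rfloor$ orthogonal copies of $\mathbb R^3$. The copies do not interact, and the normalized all-ones vector has margin at least $1/\sqrt{12r}\ge\gamma$. ∎

## 5 Summary

On i.i.d. separable data the insertion rate of a distilled cache always tends to zero. In the worst case it does so at a polynomial rate whose exponent lies between $2^{-k}$ and $8\cdot2^{-k}$. At zero tolerance this makes the sample complexity doubly exponential in $R^2/\gamma^2$. For general hill climbing on $k$ stored samples, the exponent is exactly $2^{-k}$.

The slow rate depends on using one threshold for both insertion and deletion. If deletion requires a leave-one-out margin above $\beta+\delta$, in the spirit of [9], the proof of Lemma 1 allows at most $(R^2+2\beta)^2/(8\delta\gamma^2)$ deletions in total. The cache bound rises only to $(R^2+\beta+\delta)/\gamma^2$.

Our lower bounds are worst-case statements. The hard distribution depends on $T$ and has $O_k(\sqrt T)$ support points. The results concern the Perceptron rule analyzed in [2], and we have not treated the MIRA variant used in its experiments. The remaining factor of 8 is open, as is the rate in a fixed dimension.
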